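# Beyond Least Squares, the Implicit Regularization of Iterate Averaging Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

For least squares, a geometric average of the iterates of gradient descent is a ridge solution. Wu, Braverman and Yang (2020) conjectured that iterate averaging corresponds to some regularizer for every loss and optimizer. We show that, among linear models with a convex and smooth loss, only quadratic losses have such a description. For every other loss, computing one prediction of the averaged or early-stopped iterate to constant accuracy is PSPACE-hard, with the number of steps given in binary. For ordinary logistic regression started at zero, it is PSPACE-complete. The same data sets work for SGD and for momentum methods. Hence no efficiently evaluable regularizer reproduces the averaged iterate unless $\mathsf{PSPACE}=\mathsf P^{\mathsf{NP}}$, even if it is nonconvex and depends on all the data. Without any complexity assumption, no label-independent regularizer does so. We also classify the limit of gradient descent: it is the minimum-norm minimizer for strictly convex losses, and is PSPACE-hard to predict for every other non-affine loss.

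## 1. Introduction

A common way to understand a training algorithm is to find the regularized problem that it solves. For least squares this works exactly. Geometric averaging gives ridge regression (Neu & Rosasco, 2018), and this extends to varying learning rates, preconditioning and acceleration (Wu et al., 2020). Early stopping gives a quadratic penalty determined by the design (Ali et al., 2019).

For other convex losses, the known connections are asymptotic or approximate. On separable data, gradient descent (GD) and the ridge path have the same limiting direction (Soudry et al., 2018; Ji et al., 2020). At finite times there are comparison inequalities (Suggala et al., 2018; Paik et al., 2025). For instance, the two paths make an angle of at most $\pi/4$ and their norms agree up to constants (Wu et al., 2025). The result of Wu et al. (2020) for $\alpha$-strongly convex, $\beta$-smooth losses is also a comparison, and it is stated only for regularization strengths above $\beta-\alpha$.

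These results could be inexact simply because ridge is the wrong penalty. Wu et al. (2020) conjectured that every loss, optimizer and averaging scheme has its own, still unidentified, regularization effect. Recent work tries to estimate such penalties from trained models (Rudoler et al., 2026). This leads to the question:

*For which convex losses is the averaged iterate the solution of an explicit regularized problem?*

The question needs some restriction on the regularizer, since one could run the algorithm and then penalize the distance to its output. We consider two restrictions: the regularizer can be evaluated efficiently, or it does not depend on the labels. Both give the same answer.

1. For every convex, smooth, non-quadratic loss, the averaged path of a linear model can evaluate quantified Boolean formulas. This includes unweighted logistic regression. One data set works for GD, SGD, heavy-ball and Nesterov momentum, and all bounded learning-rate schedules (Theorem 1).
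2. Unless $\mathsf{PSPACE}=\mathsf P^{\mathsf{NP}}$, an efficiently evaluable regularizer exists if and only if the loss is quadratic (Corollary 1).
3. Unconditionally, a label-independent regularizer exists if and only if the loss is quadratic (Theorem 2).
4. The minimizer selected by GD is PSPACE-hard to predict for every non-affine loss that is not strictly convex, such as the Huber and squared hinge losses (Theorem 3).

Our analysis starts in continuous time. A convex gradient flow never expands distances, so it cannot amplify and restore a stored bit. We therefore compute without feedback. A sequence of moving averages on separated time scales searches the whole tree of a quantified formula. Any such sequence is, up to a small error and a rescaling of coordinates, the gradient flow of a convex empirical risk. We then pass to finite step sizes.

## 2. Preliminaries

Fix a convex $\ell:\mathbb R\to\mathbb R$ that is *smooth*, meaning that $\ell'$ is Lipschitz. We call $\ell$ *quadratic* if it is a polynomial of degree at most two. A data set has features $x_i$, labels $y_i\in\mathbb R$ and sample weights $\pi_i>0$ summing to one. Its risk is
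$$L(w)=\sum_{i=1}^N\pi_i\,\ell(\langle x_i,w\rangle-y_i).\tag{1}$$
By *logistic regression* we mean the usual unweighted problem
$$L(w)=\frac1N\sum_{i=1}^N\log\big(1+e^{-y_i\langle x_i,w\rangle}\big),\qquad y_i\in\{\pm1\}.\tag{2}$$

**Optimizers.** Starting from $w_{-1}=w_0=0$, let
$$w_{k+1}=w_k+\mu(w_k-w_{k-1})-\eta_kg_k.\tag{3}$$
Here $g_k$ is the full gradient, or an i.i.d. mini-batch gradient, at $w_k+\mu'(w_k-w_{k-1})$. We allow any $\mu,\mu'\in[0,0.99]$ and any schedule $\eta_k\in(0,1]$. The *elapsed time* is $\tau_k=\sum_{i<k}\eta_i/(1-\mu)$. By GD we mean full gradients with $\mu=\mu'=0$ and $\eta_k=1$, applied to a $1$-smooth $L$.

**Iterate averaging.** Given weights $p_i\ge0$ with $P_k=\sum_{i\le k}p_i>0$, let
$$\tilde w_k=P_k^{-1}\sum_{i\le k}p_iw_i.$$
The *geometric scheme* with strength $\lambda>0$ has $p_i=(1+\lambda)^{-i}$. Uniform averaging, tail averaging and early stopping are other choices of $p$.

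**Quantified formulas.** Let $\Phi=\mathsf Q_1b_1\cdots\mathsf Q_nb_n\,\varphi(b)$, where $\mathsf Q_i\in\{\exists,\forall\}$ and $\varphi$ is a 3-CNF formula with $m$ clauses. Deciding whether $\Phi$ is true is PSPACE-complete (Stockmeyer & Meyer, 1973). The equality $\mathsf{PSPACE}=\mathsf P^{\mathsf{NP}}$ would collapse the polynomial hierarchy.

**Earlier negative results.** Dauber et al. (2020), Razin & Cohen (2020) and Vardi & Shamir (2021) rule out classes of regularizers for stochastic convex optimization, matrix factorization and ReLU neurons, respectively. Those regularizers do not see the training sample. The closest complexity result is that of Chatziafratis et al. (2019), who show that online gradient descent can simulate polynomial-space computation. Their construction uses a nonsmooth loss and a prescribed order of examples. Ours works for full-batch GD on one smooth convex function, where the update map is nonexpansive, and it survives random sampling.

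## 3. The intractable regularization induced by iterate averaging

### 3.1 The effect of an averaged path for quadratic losses

We first recall the known positive case. If $\ell$ is quadratic, then $\nabla L(w)=\Sigma w-a$, where $\Sigma$ does not depend on the labels. GD gives
$$\tilde w_k=q(\Sigma)a,\qquad q(s)=P_k^{-1}\sum_{i\le k}p_i\sum_{j<i}(1-s)^j.$$
Suppose that $p_i>0$ for some $1\le i\le k$. Then $q(s)>0$ and $sq(s)\le1$ on $[0,1]$. So $\tilde w_k$ is the unique minimizer of $L+R$, where
$$R(w)=\tfrac12w^\top\big(q(\Sigma)^{-1}-\Sigma\big)w.\tag{4}$$
This regularizer is convex and label-independent. For the geometric scheme it tends to $\frac\lambda2\|w\|^2$ as $k\to\infty$. For that scheme, repeated squaring computes $R$ and $\tilde w_k$ in time polynomial in the input size, $\log k$ and the number of digits required.

### 3.2 The effect of an averaged path for all other losses

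**Theorem 1** (An averaged path evaluates quantified formulas). *Consider (1) with any fixed convex, smooth, non-quadratic $\ell$, or consider logistic regression (2). From $\Phi$ one can compute in polynomial time a rational data set, a test point $x_{\rm te}$, and a time $T$ with $2\le T\le2^{O(n+m)}$. The dimension and sample size are $O(n+m)$, all feature vectors and $x_{\rm te}$ have norm at most one, and $L$ is $1$-smooth.*

*For every optimizer (3), with probability at least $1-2^{-n}$, the following hold for all $k$ with $\tau_k\le1000T$. For full gradients they hold with certainty.*

1. *$-0.1\le\langle x_{\rm te},w_k\rangle\le1.1$.*
2. *If $\Phi$ is false, then $\langle x_{\rm te},w_k\rangle\le0.1$. Hence $\langle x_{\rm te},\tilde w_k\rangle\le0.1$ for every averaging scheme.*
3. *If $\Phi$ is true and $\tau_k\ge T$, then $\langle x_{\rm te},w_k\rangle\ge0.9$. Hence $\langle x_{\rm te},\tilde w_k\rangle\ge0.7$ for every scheme that puts at least $4/5$ of its weight on iterates with $\tau_i\ge T$.*

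The proof is in Appendix C.1. The loss may be strongly convex and very close to quadratic: $\ell(u)=u^2+10^{-9}\log\cosh u$ is allowed. The stopping time needs no precise tuning, since the answer persists while the elapsed time grows by a factor of $1000$.

To state the consequences, let $\mathrm{AVG}(\ell)$ be the following promise problem. An instance $I$ consists of a rational data set with $1$-smooth risk, a test point, a rational $\lambda>0$, and an integer $k$ in binary. For GD with the geometric scheme, decide whether $\langle x_{\rm te},\tilde w_k\rangle\ge2/3$ or $\langle x_{\rm te},\tilde w_k\rangle\le1/3$.

We say that $\ell$ has an *efficient regularizer* if there is a polynomial-time computable, rational-valued objective $F(I,w)$ with the following property. Let $w$ range over vectors whose coordinates have a fixed polynomial number of binary digits. Then every minimizer $w$ of $F(I,\cdot)$ satisfies
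$$|\langle x_{\rm te},w\rangle-\langle x_{\rm te},\tilde w_k\rangle|\le0.1.$$
The intended $F$ is $L+R$ in finite precision. The penalty $R$ may be nonconvex and discontinuous. It may depend on the features, the labels, $\lambda$, $k$ and the test point.

**Corollary 1** (A dichotomy for iterate averaging). *If $\ell$ is quadratic, then $\mathrm{AVG}(\ell)$ is solvable in polynomial time and $\ell$ has an efficient regularizer. For every other convex smooth $\ell$, and for logistic regression:*

1. *$\mathrm{AVG}(\ell)$ is PSPACE-hard. For logistic regression it is PSPACE-complete.*
2. *There is no efficient regularizer unless $\mathsf{PSPACE}=\mathsf P^{\mathsf{NP}}$.*
3. *Under the Exponential Time Hypothesis, no algorithm solves $\mathrm{AVG}(\ell)$ in time $k^{o(1)}\mathrm{poly}(|I|)$.*

The proof is in Appendix C.2. For comparison, the ellipsoid method solves ridge-regularized logistic regression in time polynomial in the data size and $\log(1/\lambda)$. So explicit regularization and iterate averaging coincide for least squares, while for logistic regression the first is in P and the second is PSPACE-complete.

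### 3.3 The effect of an averaged path is not a label-independent penalty

The next result makes no assumption about computation. It covers early stopping, uniform and tail averaging, and geometric averaging with $\lambda k$ fixed.

**Theorem 2** (No label-independent regularizer). *Let $\ell$ be convex, smooth and non-quadratic. For each $k$ fix an averaging scheme on $\{0,\dots,k\}$. Suppose that the resulting law of $i/k$ converges weakly to a law $p$ other than the point mass at zero.*

*For all large $k$, there are two data sets of the form (1) in $\mathbb R^2$ that differ only in their labels and have the following property. Let $L,L^\sharp$ be their risks and $\tilde w_k,\tilde w_k^\sharp$ their averaged GD iterates. No $R:\mathbb R^2\to\mathbb R\cup\{+\infty\}$ with $R\not\equiv+\infty$ satisfies both*
$$\tilde w_k\in\arg\min(L+R)\qquad\text{and}\qquad\tilde w_k^\sharp\in\arg\min(L^\sharp+R).$$

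The proof is in Appendix C.3. Together with (4), this characterizes the quadratic losses.

### 3.4 The effect of running GD to convergence

One might hope that the difficulty disappears at convergence. Whether it does is decided by strict convexity.

**Theorem 3** (A dichotomy for the limit of GD). *Let $\ell$ be convex, smooth and not affine. Consider risks (1) that attain their minimum, and let $w_\infty$ be the limit of GD.*

1. *If $\ell$ is strictly convex, then $w_\infty$ is the minimizer of least Euclidean norm.*
2. *Otherwise, it is PSPACE-hard to distinguish $\langle x_{\rm te},w_\infty\rangle=0$ from $\langle x_{\rm te},w_\infty\rangle\ge0.8$, for $\|x_{\rm te}\|\le1$.*

The proof is in Appendix C.4. The first claim is standard. Suggala et al. (2018) observed that GD and the ridge path can have different limits. The second claim shows that, unless $\mathsf{PSPACE}=\mathsf P^{\mathsf{NP}}$, no efficiently evaluable selection criterion can replace the norm.

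## 4. Discussion

**What remains true.** The hard instances have exponentially many steps and an exponentially large condition number. Many steps are necessary, because direct simulation takes time polynomial in $k$. The test prediction has a constant gap, but that gap is exponentially small relative to $\|w_k\|$. Our results are therefore consistent with the constant-factor comparisons of Wu et al. (2025). They show that such comparisons cannot be turned into an identity by choosing a better penalty.

**Scope.** These are worst-case results, and they do not address typical data distributions. For general $\ell$ we use sample weights, although logistic regression needs none. We do not treat coordinate-wise adaptive methods, or momentum that tends to one with the condition number.

## 5. Conclusions

The correspondence between iterate averaging and explicit regularization is specific to quadratic losses. For every other convex smooth loss, the conjecture of Wu et al. (2020) fails for label-independent regularizers, and it fails for efficiently evaluable ones unless the polynomial hierarchy collapses. The reason for the latter is that a convex gradient flow can carry out any polynomial-space computation.

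## A. Continuous analysis

Throughout the appendices, $A=2000$, $\gamma=10^{-5}$ and $\delta=10^{-6}$.

### A.1 Cascades of moving averages

A *cascade* has nodes $z_1,\dots,z_d$. Node $j$ has a rate $r_j>0$ and a *drive* $G_j(z)\in[0,1]$ that depends only on $z_1,\dots,z_{j-1}$. A *run* is a locally absolutely continuous curve satisfying
$$|z_j(0)|\le\delta,\qquad\big|\dot z_j/r_j-(G_j(z)-z_j)\big|\le\delta\quad\text{a.e.}$$
By variation of constants, each node is close to a moving average of its drive:
$$\Big|z_j(t)-\int_0^tr_je^{-r_j(t-s)}G_j(z(s))\,ds\Big|\le\delta.\tag{5}$$
This gives three facts.

- **(F1)** $z_j\in[-\delta,1+\delta]$ and $|\dot z_j|\le2r_j$.
- **(F2)** If the drive is $0$ on $[t-a,t]\cap[0,\infty)$, then $z_j(t)\le e^{-r_ja}+\delta$.
- **(F3)** If the drive is $1$ on $[s-a,s]\subset[0,\infty)$, then $z_j(t)\ge(1-e^{-r_ja})e^{-r_j(t-s)}-\delta$ for all $t\ge s$.

### A.2 A cascade that evaluates $\Phi$

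Let $\theta_{a,b}$ be $0$ on $(-\infty,a]$, $1$ on $[b,\infty)$, and linear in between. Put
$$\theta=\theta_{0.45,\,0.55},\qquad g=\theta_{0.3,\,0.3+\delta}-\theta_{0.4,\,0.5}+\theta_{0.7,\,0.7+\delta}.$$
The cascade has $d=3n+m+2$ nodes, in the order listed. The pairs $a_i^0,a_i^1$ appear for $i=n,\dots,1$.

| Node | Rate | Drive |
|---|---|---|
| $u_1$ | $1$ | $1$ |
| $u_i$, $i=2,\dots,n$ | $A^{i-1}$ | $g(u_{i-1})$ |
| $c_j$, $j=1,\dots,m$ | $2^jA^n$ | $\min\{\theta(c_{j-1}),C_j\}$ |
| $a_i^0$ | $A^{i-1}$ | $\min\{V_{i+1},\,1-\theta_{0.35,\,0.4}(u_i)\}$ |
| $a_i^1$ | $A^{i-1}$ | $\min\{V_{i+1},\,\theta_{0.6,\,0.65}(u_i)\}$ |
| $z_{d-1}$ | $1/A$ | $V_1$ |
| $z_d$ | $2$ | $\theta_{\gamma,2\gamma}(z_{d-1})$ |

Here $\theta(c_0):=1$. The quantity $C_j$ is the maximum over the literals of clause $j$, where $b_i$ has value $\theta(u_i)$ and $\neg b_i$ has value $1-\theta(u_i)$. Finally,
$$V_{n+1}=\theta(c_m),\qquad V_i=\begin{cases}\theta_{\gamma,2\gamma}(\max\{a_i^0,a_i^1\})&\text{if }\mathsf Q_i=\exists,\\ \theta_{\gamma,2\gamma}(\min\{a_i^0,a_i^1\})&\text{if }\mathsf Q_i=\forall.\end{cases}$$
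Every drive comes from a fixed finite list of Lipschitz functions of at most four earlier nodes. Consecutive rates satisfy $r_{j+1}\le2Ar_j$.

Each rise of $u_i$ triggers two rises of $u_{i+1}$, one for each value of $b_i$. The nodes $a_i^0,a_i^1$ remember the two outcomes. Repeated folding is a familiar source of exponentially many oscillations (Mairal & Yu, 2012; Telgarsky, 2016). Here the added memory evaluates the quantifiers.

**Lemma 1.** *In every run on $[0,\infty)$, if $\Phi$ is false then $z_d\le\delta$ at all times. If $\Phi$ is true then $z_d\ge0.98$ on $[5,6003]$.*

*Proof.* Let $\sigma_i=A^{1-i}$. For $b\in\{0,1\}^{i-1}$, let $\Phi_i(b)$ be the formula obtained by fixing the first $i-1$ variables to $b$. A set of times *fixes* $b$ if, throughout it and for all $l<i$, we have $u_l\le0.45$ when $b_l=0$ and $u_l\ge0.55$ when $b_l=1$. We prove two claims by downward induction on $i$.

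*Claim 1. If $\Phi_i(b)$ is false and $[t-50\sigma_i,t]\cap[0,\infty)$ fixes $b$, then $V_i(t)=0$.*

For $i=n+1$, some $C_j$ vanishes throughout this window. By (F2), $c_j\le e^{-1}+\delta<0.45$ from a delay of $2^{-j}\sigma_{n+1}$ onward. The drive of $c_{j+1}$ then vanishes, and so on. The delays sum to less than $\sigma_{n+1}$, so $V_{n+1}(t)=0$.

For $i\le n$, take $\nu\in\{0,1\}$ with $\Phi_{i+1}(b,\nu)$ false. Let $s\ge0$ lie in $[t-25\sigma_i,t]$, and suppose that the drive of $a_i^\nu$ is positive at $s$. Then $u_i(s)<0.4$ if $\nu=0$, and $u_i(s)>0.6$ if $\nu=1$. By (F1), $u_i$ moves by at most $100/A=0.05$ in time $50\sigma_{i+1}$. So $[s-50\sigma_{i+1},s]\cap[0,\infty)$ fixes $(b,\nu)$. By induction $V_{i+1}(s)=0$, a contradiction.

The drive therefore vanishes at all such $s$, and (F2) gives $a_i^\nu(t)\le e^{-25}+\delta<\gamma$. This applies to both values of $\nu$ if $\mathsf Q_i=\exists$, and to at least one if $\mathsf Q_i=\forall$. In either case $V_i(t)=0$.

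For the second claim, call $J=[s,s+3\sigma_i]\subset[0,\infty)$ a *sweep of level $i$* if $u_i(s)\le0.1$ and the drive of $u_i$ equals $1$ on $J$. At level $n+1$, every interval of that length counts as a sweep.

*Claim 2. If $\Phi_i(b)$ is true and a sweep $J$ of level $i$ fixes $b$, then $V_i=1$ on the last third of $J$.*

For $i=n+1$, every $C_j$ equals $1$ on $J$. By (F3), the nodes $c_j$ successively reach and stay above $1-e^{-1}-\delta>0.55$. The total delay is less than $\sigma_{n+1}$.

Let $i\le n$. On $J$ we have $\dot u_i\ge1/(5\sigma_i)$ whenever $u_i\le0.75$. By (F3), $u_i>0.75$ on the last third of $J$. So $u_i$ crosses $[0.1,0.75]$ once, increasingly, during the first two thirds.

Put $m_0=0.3$ and $m_1=0.7$. Let $s_\nu$ be the time in $J$ at which $u_i=m_\nu+\delta$, and let $J_\nu=[s_\nu,s_\nu+3\sigma_{i+1}]$. By (F1),
$$m_\nu+\delta\le u_i\le m_\nu+\delta+6/A<m_\nu+0.05\quad\text{on }J_\nu.$$
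Thus $J_\nu$ lies in the first two thirds of $J$ and fixes $(b,\nu)$. On $J_\nu$ we have $g(u_i)=1$, and the drive of $a_i^\nu$ equals $V_{i+1}$.

We check that $J_\nu$ is a sweep of level $i+1$ when $i<n$. The node $u_i$ spends time at least $0.05\sigma_i=100\sigma_{i+1}$ crossing $[m_\nu-0.1,m_\nu]$, where $g=0$. By (F2), $u_{i+1}\le e^{-100}+\delta$ when $u_i$ reaches $m_\nu$. Crossing $[m_\nu,m_\nu+\delta]$ takes time at most $5\delta\sigma_i$. In that time $u_{i+1}$ rises by at most $10A\delta=0.02$. Hence $u_{i+1}(s_\nu)\le0.1$.

If $\Phi_{i+1}(b,\nu)$ is true, then by induction the drive of $a_i^\nu$ is $1$ on the last third of $J_\nu$. By (F3), on the last third of $J$,
$$a_i^\nu\ge(1-e^{-1/A})e^{-3}-\delta>2\gamma.\tag{6}$$
This applies to at least one $\nu$ if $\mathsf Q_i=\exists$, and to both if $\mathsf Q_i=\forall$. Claim 2 follows.

If $\Phi$ is false, Claim 1 gives $V_1\equiv0$. Then (5) gives $z_{d-1}\le\delta<\gamma$, and hence $z_d\le\delta$.

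If $\Phi$ is true, then $[0,3]$ is a sweep of level $1$, so $V_1=1$ on $[2,3]$. As in (6), $z_{d-1}>2\gamma$ on $[3,3+3A]$. By (F3), $z_d\ge1-e^{-4}-\delta>0.98$ on $[5,6003]$. ∎

## B. Technical lemmas

In Lemmas 2 and 3, $\ell$ is convex and $\ell'$ is locally Lipschitz and not a polynomial. This includes $\ell(u)=e^{-u}$. It also includes every convex, smooth, non-quadratic loss, because a polynomial that is Lipschitz on $\mathbb R$ is affine.

We use the theorem of Leshno et al. (1993): if $\sigma$ is continuous and not a polynomial, then the span of the functions $s\mapsto\sigma(\langle a,s\rangle-y)$ is dense in $C(K)$ for every compact $K\subset\mathbb R^q$.

**Lemma 2** (One node). *For every continuous $G:\mathbb R^q\to\mathbb R$ and every $\epsilon>0$, there is a finite sum*
$$\phi(s,t)=\sum_i\omega_i\,\ell(\langle\xi_i,(s,t)\rangle-y_i)$$
*with rational parameters and $\omega_i>0$, such that $|\partial_t\phi(s,t)-(t-G(s))|\le\epsilon$ on $[-1,5]^{q+1}$.*

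*Proof.* The function $\ell'$ is nondecreasing, nonconstant and locally absolutely continuous. So $\ell''(u_0)$ exists and is positive at some $u_0$. For small $b>0$, the function $P(t)=\ell(u_0+bt)/(b^2\ell''(u_0))$ satisfies
$$|P'(t)-t-\kappa|\le\epsilon/4\quad\text{on }[-1,5],\qquad\kappa:=P'(0).$$
By the density theorem, choose $\sum_ic_i\ell'(\langle a_i,s\rangle-y_i)$, with all $c_i\ne0$, within $\epsilon/4$ of $G+\kappa$ on $[-1,5]^q$. Set
$$\phi(s,t)=P(t)+\sum_i\frac{|c_i|}{\epsilon_1}\,\ell\big(\langle a_i,s\rangle-y_i-\epsilon_1\operatorname{sgn}(c_i)\,t\big).$$
As $\epsilon_1\downarrow0$, $\partial_t\phi$ converges uniformly on the box to $P'(t)-\sum_ic_i\ell'(\langle a_i,s\rangle-y_i)$. Fix $\epsilon_1$ so that the difference is at most $\epsilon/4$. By continuity, the parameters can be made rational at a further cost of $\epsilon/4$. ∎

Each node also exerts a force on the nodes that it reads. Geometrically decreasing weights make these forces small. The same weak-feedback idea appears in energy-based networks (Xie & Seung, 2003).

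**Lemma 3** (The whole cascade). *There are constants $B\in\mathbb N$ and $\epsilon_0\in(0,1)$, depending only on $\ell$, with the following property. From $\Phi$ one can compute in polynomial time a function*
$$H(z)=\sum_{i=1}^{N}\omega_i\,\ell(\langle\xi_i,z\rangle-y_i)$$
*with rational parameters, $N=O(d)$, $\omega_i>0$, $|\log\omega_i|=O(d)$ and $\|\xi_i\|_1+|y_i|=O(1)$. For all $j$, all $z\in[-1,5]^d$ and all factors $f_i\in[1-\epsilon_0,1+\epsilon_0]$,*
$$\Big|-\frac{B^{2j}}{r_j}\sum_if_i\,\omega_i\,\xi_{ij}\,\ell'(\langle\xi_i,z\rangle-y_i)-(G_j(z)-z_j)\Big|\le\frac\delta2.\tag{7}$$

*Proof.* Apply Lemma 2 with $\epsilon=\delta/10$ to each drive in the finite list. This is done once, independently of $\Phi$. For node $j$, let $\phi_j(z)$ be the resulting function, with $t=z_j$ and with $s$ the inputs of that node. Let $M\ge1$ be a constant that bounds, on the box, the sum of the absolute values of the terms in any partial derivative of any $\phi_j$. Define
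$$H=\sum_{j=1}^dr_jB^{-2j}\phi_j.$$
Since $\phi_l$ depends only on $z_1,\dots,z_l$,
$$-\frac{B^{2j}}{r_j}\partial_jH=-\partial_j\phi_j-\sum_{l>j}\frac{r_l}{r_j}B^{-2(l-j)}\partial_j\phi_l.$$
The first term is within $\delta/10$ of $G_j-z_j$. The sum is at most $M\sum_{l\ge1}(2A/B^2)^l$ in absolute value, which is below $\delta/10$ for a large constant $B$. The factors $f_i$ add an error of at most $2M\epsilon_0$. Take $\epsilon_0=\delta/(10M)$. ∎

**Lemma 4** (Discretization). *Let $f$ be convex with $K$-Lipschitz gradient, where $K\ge1$. Let $\dot v=-\nabla f(v)$ and $v(0)=0$. Let $v_k$ follow (3) for $f$, with learning rates $s\eta_k$ and conditionally unbiased gradient estimates. Suppose that these estimates have norm at most $K$ at all points within distance $1$ of the flow. Put $t_k=s\tau_k$.*

*There is an absolute constant $c>0$ such that, if $\epsilon,\alpha\in(0,1)$ and $s\le c\alpha\epsilon^2/K^4$, then with probability at least $1-\alpha$,*
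$$\|v_k-v(t_k)\|\le\epsilon\qquad\text{whenever }t_k\le6000.$$
*For exact gradients this holds with certainty.*

*Proof.* Let $v_k'=v_k+\mu'(v_k-v_{k-1})$ be the query point. Let $k_*$ be the first index at which $v_k'$ is farther than $1$ from the flow. For $k\le k_*$ we have $\|v_k-v_{k-1}\|\le100sK$. Put
$$\Delta_k=t_{k+1}-t_k\le100s,\qquad\bar v_k=v_k+\frac\mu{1-\mu}(v_k-v_{k-1}).$$
Then $\bar v_{k+1}=\bar v_k-\Delta_kg_k$.

Let $\rho=\epsilon/(10^5K)$. The martingale
$$M_k=\sum_{i<\min\{k,k_*\}}\Delta_i\big(g_i-\nabla f(v_i'))$$
has $\mathbb E\|M_k\|^2\le100sK^2t_k$. For small $c$, Doob's inequality gives $\|M_k\|\le\rho$ for all $k$ with $t_k\le6000$, with probability at least $1-\alpha$. We work on this event.

Define $y(0)=0$ and $\dot y=-\nabla f(v_k')$ on $[t_k,t_{k+1})$. Fix $k\le k_*$ with $t_k\le6000$. Then $y(t_k)=\bar v_k+M_k$. For small $c$, both $v_k$ and $v_k'$ are therefore within $2\rho$ of $y(t_k)$. Likewise, $\|v_i'-y(t)\|\le2\rho$ for $i<k$ and $t\in[t_i,t_{i+1}]$.

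It follows that $\|\dot y+\nabla f(y)\|\le2K\rho$ on $[0,t_k]$. Monotonicity of $\nabla f$ gives $\|y(t_k)-v(t_k)\|\le2K\rho t_k$. So $v_k$ and $v_k'$ are within $2\rho+12000K\rho\le\epsilon$ of $v(t_k)$. In particular $k\ne k_*$, which completes the proof. ∎

## C. Proofs of the main results

Constants in $O(\cdot)$ depend only on $\ell$.

### C.1 Proof of Theorem 1

**General losses.** Take $H$ from Lemma 3, and consider
$$\dot z_j=-B^{2j}\partial_jH(z),\qquad z(0)=0.\tag{8}$$
By (7), this is a run as long as it stays in $[-1,5]^d$. By (F1), it never reaches the boundary of that box. So Lemma 1 applies.

In the coordinates $v_j=B^{-j}z_j$, equation (8) is the Euclidean gradient flow of
$$f(v)=\sum_i\omega_i\,\ell(\langle\hat x_i,v\rangle-y_i),\qquad\hat x_{ij}=B^j\xi_{ij}.$$
Let $Z=\sum_i\omega_i$. For a small $h>0$, define
$$\pi_i=\omega_i/Z,\qquad x_i=h\hat x_i,\qquad x_{\rm te}=hB^de_d,\qquad T=6Z/h^2.\tag{9}$$
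Then $L(w)=f(hw)/Z$. The points $v_k=hw_k$ follow (3) for $f$ with $s=h^2/Z$. Also $\langle x_{\rm te},w_k\rangle=B^d(v_k)_d$, and $\tau_k\in[T,1000T]$ corresponds to $t_k\in[6,6000]$.

The flow is bounded and $\ell'$ is Lipschitz, so Lemma 4 applies with $K=2^{O(d)}$. Take $\epsilon=0.05B^{-d}$ and $\alpha=2^{-n}$. For a large integer constant $C$, the choice $h=2^{-Cd}$ satisfies the condition of Lemma 4. It also makes the features and test point have norm at most one, makes $L$ $1$-smooth, and gives $T\ge2$. We obtain
$$|\langle x_{\rm te},w_k\rangle-z_d(t_k)|\le0.05.$$
The claims about $w_k$ follow from (F1) and Lemma 1. For the averages, note that $0.8\cdot0.9-0.2\cdot0.1=0.7$.

**Logistic regression.** The tail of the logistic loss is exponential, so shifting a margin has the effect of a sample weight. One extra coordinate supplies these shifts.

Apply Lemma 3 to the loss $e^{-u}$, obtaining $\omega_i,\xi_i,y_i,B$ and $\epsilon_0$. Let $E=C'd$ for a large integer constant $C'$. Choose rational numbers $n_i$ with
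$$\big|n_i-2E+\log_2(\omega_ie^{y_i})\big|\le\epsilon_0/10.$$
For large $C'$ we have $E\le n_i\le3E$. With $\ell(u)=\log(1+e^{-u})$, define
$$\tilde H(z_0,z)=f_0(z_0)+\sum_i\ell(U_i),\qquad f_0(z_0)=2\ell(z_0)+\ell(-z_0),\qquad U_i=n_iz_0+\langle\xi_i,z\rangle.$$
This is an unweighted logistic loss with $N+3$ samples. Starting from zero, let
$$\dot z_0=-B_0^2\,\partial_0\tilde H,\qquad\dot z_j=-4^EB^{2j}\,\partial_j\tilde H,\tag{10}$$
where the integer $B_0$ is chosen below.

We have $f_0'(\log2)=0$ and $f_0''\ge1/2$ on $[0,1]$. Put $\zeta=\epsilon_0/(30E)$. Since $n_i\ell'(U_i)<0$,
$$\partial_0\tilde H\le-\zeta/2\qquad\text{whenever }z_0\le\log2-\zeta.$$
So $z_0$ reaches $\log2-\zeta$ at a time $t_{\rm in}\le2/(\zeta B_0^2)$ and never falls below it again. Because $|\ell'|\le1$, the other coordinates have speed $2^{O(d)}$, independently of $B_0$. Choose $B_0=2^{O(d)}$ so that $t_{\rm in}\le1$ and $|z_j|\le\delta$ on $[0,t_{\rm in}]$ for all $j\ge1$.

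Suppose that $z\in[-1,5]^d$ and $|z_0-\log2|\le\zeta$. Then $U_i\ge E/2-O(1)$. At $z_0=\log2+\zeta$ this gives
$$\partial_0\tilde H\ge\zeta/2-O(dEe^{-E/2})>0$$
for large $C'$. Thus, after $t_{\rm in}$, $z_0$ stays within $\zeta$ of $\log2$ as long as $z$ stays in the box. In that region,
$$-4^E\ell'(U_i)=f_i\,\omega_i\,e^{-(\langle\xi_i,z\rangle-y_i)},\qquad f_i=\frac{2^{2E-n_i}}{\omega_ie^{y_i}}\cdot\frac{e^{-n_i(z_0-\log2)}}{1+e^{-U_i}}.$$
Our choices give $|f_i-1|\le\epsilon_0$. By (7), $z(t_{\rm in}+\cdot)$ is a run, and by (F1) it never leaves the box. Lemma 1 now gives $z_d\le\delta$ at all times if $\Phi$ is false. If $\Phi$ is true, it gives $z_d\ge0.98$ on $[6,6000]$.

In the coordinates $v_0=z_0/B_0$ and $v_j=z_j/(2^EB^j)$, equation (10) is a Euclidean gradient flow. Rescale as in (9), with $Z=N+3$ and $x_{\rm te}=h2^EB^de_d$. Lemma 4 with $\epsilon=0.05\cdot2^{-E}B^{-d}$ completes the proof. ∎

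### C.2 Proof of Corollary 1

The quadratic case follows from Section 3.1.

**Claim 1.** Use Theorem 1 with $\lambda=1/(10T)$ and $k=\lfloor1000T\rfloor$. The fraction of the weight on indices $i<T$ is
$$\frac{1-(1+\lambda)^{-\lceil T\rceil}}{1-(1+\lambda)^{-k-1}}\le\frac{0.15}{1-e^{-90}}<\frac15.$$
The averaged prediction is therefore at least $0.7$ if $\Phi$ is true, and at most $0.1$ otherwise.

For logistic regression, GD can be simulated in polynomial space. The map $w\mapsto w-\nabla L(w)$ is nonexpansive, so rounding errors accumulate additively. Also $\|w_i\|\le k\max_j\|x_j\|$ for $i\le k$. Polynomially many bits thus suffice for the iterate, the counter, the current weight and the two running sums that define $\tilde w_k$.

**Claim 2.** With an NP oracle, binary search finds the minimum of $F(I,\cdot)$, and prefix search then finds a minimizer $w$. Comparing $\langle x_{\rm te},w\rangle$ with $1/2$ solves $\mathrm{AVG}(\ell)$. By Claim 1, $\mathsf{PSPACE}\subseteq\mathsf P^{\mathsf{NP}}$.

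**Claim 3.** Take all quantifiers to be existential. Since $k=2^{O(n+m)}$, such an algorithm would decide 3-SAT in time $2^{o(n+m)}$. By the sparsification lemma (Impagliazzo et al., 2001), this contradicts the Exponential Time Hypothesis. ∎

### C.3 Proof of Theorem 2

If $R$ existed, it would be finite at both averaged iterates. Adding the two optimality inequalities would give
$$(L-L^\sharp)(\tilde w_k)\le(L-L^\sharp)(\tilde w_k^\sharp).\tag{11}$$
We construct data that violate (11).

Let $\bar z=\int(1-e^{-t})\,dp(t)\in(0,1)$. For small $a>0$, choose a Lipschitz $G:\mathbb R\to[0,1]$ such that

- $G=0$ on $[\bar z-a,\bar z+a]$,
- $G=1$ on $[0,1]\setminus(\bar z-2a,\bar z+2a)$,
- $G=1/2$ on $[2,5]$.

Starting from zero, consider
$$\dot z_1=1-z_1,\qquad\dot z_2=G(z_1)-z_2,\qquad\dot z_2^\sharp=G(z_1+3)-z_2^\sharp.$$
As $a\downarrow0$, the time during which $G(z_1)\ne1$ tends to zero. Hence $\int(z_2-z_2^\sharp)\,dp\to\bar z/2$. Fix $a$ so that this integral is positive.

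Take $\phi_1,\phi_2$ from Lemma 2 for the drives $1$ and $G$, with tolerance $\epsilon\le1/8$. Define
$$H=B^{-2}\phi_1(z_1)+B^{-4}\phi_2(z_1,z_2),\qquad H^\sharp=B^{-2}\phi_1(z_1)+B^{-4}\phi_2(z_1+3,z_2).$$
These have the same features and sample weights, because the shift by $3$ only changes labels.

As $B\to\infty$, the two flows (8) converge uniformly on $[0,1]$ to triangular flows. Both limits have the same first coordinate, which solves $\dot z_1=-\phi_1'(z_1)$. For small $\epsilon$, Gronwall's inequality shows that their $p$-averages are $(\bar z_1,\bar z_2)$ and $(\bar z_1,\bar z_2^\sharp)$, with $|\bar z_1-\bar z|<a$ and $\bar z_2>\bar z_2^\sharp$.

Put $D(z)=\phi_2(z_1,z_2)-\phi_2(z_1+3,z_2)$. Since $G(\bar z_1)=0$ and $G(\bar z_1+3)=1/2$, Lemma 2 gives $\partial_2D(\bar z_1,\cdot)\ge1/2-2\epsilon>0$ on $[-1,5]$. Therefore
$$D(\bar z_1,\bar z_2)>D(\bar z_1,\bar z_2^\sharp).$$
The function $D$ is continuous and does not depend on $B$. So the strict inequality holds for the averages of the two flows at some finite $B$.

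Rescale as in (9) with $h^2=Z/k$, so that $t_i=i/k$. By Lemma 4 and weak convergence, the strict inequality holds for the averaged GD iterates for all large $k$. Since $L-L^\sharp=D/(ZB^4)$ in these coordinates, this contradicts (11). ∎

### C.4 Proof of Theorem 3

**Claim 1.** By strict convexity, all minimizers have the same predictions $\langle x_i,w\rangle$. GD converges to a minimizer in the span of the $x_i$. That minimizer is the one of least norm.

**Claim 2.** The derivative $\ell'$ equals a constant $c$ on a maximal interval with nonempty interior. This interval is not all of $\mathbb R$, so $\ell$ is not quadratic. After reflecting the argument of $\ell$ if necessary, the interval has a finite right endpoint $u_0$. Choose rationals $b>0$ and $u_1$ such that $[u_0-5b,u_0]$ lies in the interval and $|u_1-u_0|\le0.01b$.

Take $H$ from Lemma 3. We add a coordinate that records the answer permanently. Let
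$$\psi=\ell\big(u_1+b(z_d-0.1-z_{d+1})\big)+\ell\big(u_1-2b+bz_{d+1}\big),\qquad H_+=H+CB_*^{-2}\psi.$$
Use the vector field (8) for $H_+$ in the first $d$ coordinates, and $-B_*^2\partial_{d+1}H_+$ in the last. For $z_d\in[-\delta,1+\delta]$ and $z_{d+1}\in[0,1]$, the last component equals
$$Cb\,\Big[\ell'\big(u_1+b(z_d-0.1-z_{d+1})\big)-c\Big]\ge0.\tag{12}$$
It vanishes if $z_d\le\delta$ or $z_{d+1}\ge0.92$. For a large integer constant $C$, it is at least $1$ whenever $z_d\ge0.98$ and $z_{d+1}\le0.8$. Choose an integer $B_*=2^{O(d)}$ so that $\psi$ adds an error of at most $\delta/4$ to (7).

Put $v_{d+1}=z_{d+1}/B_*$ and rescale as in (9), now with $x_{\rm te}=hB_*e_{d+1}$. GD is then the Euler scheme for this vector field, with step $h^2/Z$. The field has size $2^{O(d)}$ on $[-\delta,1+\delta]^d\times[0,1]$. Take $h=2^{-O(d)}$ so small that $L$ is $1$-smooth, $\|x_{\rm te}\|\le1$, and one step from this region changes each $G_j-z_j$ by at most $\delta/4$ and $z_{d+1}$ by at most $0.01$.

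By induction on the steps, using (7) and (F1), the linear interpolation of the first $d$ coordinates is a run for all time. The same induction shows that $z_{d+1}$ is nondecreasing and stays in $[0,1]$. By Lemma 1 and (12), $z_{d+1}$ stays at $0$ if $\Phi$ is false, and reaches $0.8$ if $\Phi$ is true.

Finally, the iterates are bounded, so the descent inequality gives $\nabla L(w_k)\to0$. Every cluster point is therefore a minimizer. The GD map is nonexpansive, so the whole sequence converges to one such point. Its test prediction is $\lim z_{d+1}$, which is $0$ if $\Phi$ is false and at least $0.8$ if $\Phi$ is true. ∎
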